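# Iterative Host Comparison of Connecting Probability Estimators for Networks with Dependent Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing among estimators of connecting probabilities is difficult when only one network is observed. We study this choice for $M$ arbitrary estimators, each applied to a whole network on $n$ vertices whose edges may be dependent. The target is the probability of each edge given all the others. We assume that these probabilities are bounded away from 0 and 1, and that the total influence received or exerted by each edge is at most $\alpha$. We develop a selection method in which each estimator redraws the network, one pair at a time, for a rival. Suppose that some candidate has mean squared error at most $\varepsilon$ except with probability $(Mn)^{-C}$, where $C$ is a large constant. Then, with probability at least $1-1/n$, the error of the selected estimate is at most a constant times
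$$\varepsilon+\frac{\log(Mn)}{n^2}+\Big(\frac{\alpha\log(Mn)}{n^2}\Big)^{2/3}.$$
Neither $\varepsilon$ nor $\alpha$ needs to be known. We prove that the remainder is optimal up to a constant factor whenever it is below a small constant. We also prove a barrier for cross-validation. Any black-box method that fixes polynomially many refitting inputs before seeing an output has a worst-case remainder of order at least $n^{-1}(\log n)^{-3/2}$, even for two estimators and independent edges.

## 1 Introduction

Many methods estimate the connecting probabilities of a network from its adjacency matrix. They include singular value thresholding (Chatterjee, 2015), neighborhood smoothing (Zhang et al., 2017), and the iterative method ICE of Qin et al. (2021). Their outputs on a real network can differ greatly, and each depends on tuning parameters. In this paper, we ask how well one can choose among them using that network alone.

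The standard approach is to hold out or perturb vertex pairs (Chen and Lei, 2018; Li et al., 2020; Wang and Wang, 2026). Li and Le (2021) prove oracle inequalities for combining arbitrary methods in this way. Their benchmark is the fit on the training pairs, which need not resemble the fit on the whole network. The difference is hard to control for a method like ICE, which repeatedly makes discrete choices of neighbors. The analysis also needs independent edges, and so excludes effects such as triadic closure.

Related problems have been studied outside network analysis. For $M$ fixed vectors and $N$ independent observations, the optimal remainder is of order $(\log M)/N$ (Tsybakov, 2003). For estimators fitted on the same Gaussian data, there are results for projections (Leung and Barron, 2006), affine maps (Bellec, 2018), and Lipschitz maps (Bellec and Zhang, 2021). Baraud et al. (2014) allow arbitrary estimators, but pay for approximating them by linear spaces. For one dependent sample, the main tool is pseudo-likelihood (Besag, 1975; Chatterjee, 2007). Dagan et al. (2021) bound its error by metric entropy, for classes of Ising models that are fixed in advance and have bounded total interaction.

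Qin et al. (2021) suggest another way to compare methods. One method, called the host, is fitted to the data, and all methods are evaluated on networks simulated from that fit. They observe that the host has a home-court advantage, and they look for methods that do well under other hosts. Such a simulation does not by itself certify accuracy on the real data; see also Karim (2026). For example, with two constant estimators its results do not depend on the data at all.

We turn the host idea into a selection method with an optimal remainder. The host redraws only a few pairs, one at a time, and is refitted after each. Its rival predicts the observed values of those pairs, and only these away scores are compared. The method requires no stability of the estimators and no mixing condition on the network. It requires conditional probabilities bounded away from 0 and 1, and its benchmark is an error bound that holds with high probability.

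We also determine the cost of dependence in this setting. When the total influence $\alpha$ is a positive constant, the optimal remainder is of order $n^{-4/3}$, up to logarithms, however small the constant is. This is far above the order $n^{-2}$ for independent edges. It is still far below the minimax rate $n^{-1}\log n$ for Lipschitz graphons (Gao et al., 2015). Finally, we show that refitting on inputs built from the candidates' own outputs is necessary for a black-box method to reach either order.

Several ingredients are borrowed. Starting a reversible chain at the data is due to Besag and Clifford (1989). The use of martingales in both directions of time follows Lyons and Zheng (1988). The passage from pairwise tests to selection is the method of Le Cam and Birgé (Birgé, 2006).

## 2 Framework

Let $\mathcal E$ be the set of the $N=n(n-1)/2$ vertex pairs. We regard the adjacency matrix as a vector $A\in\{0,1\}^{\mathcal E}$ with an unknown positive law $\pi$. The connecting probability of a pair $e$ is
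$$P_e(x)=\pi\big(A_e=1\mid A_{e'}=x_{e'}\text{ for all }e'\ne e\big).$$
It does not depend on $x_e$. Our goal is to estimate the vector $P(A)=(P_e(A))_{e\in\mathcal E}$, which is the best possible link predictor. We write $\|\cdot\|$ for the Euclidean norm, so that $\|\widehat P-P(A)\|^2/N$ is the mean squared error.

If the model has latent variables, $\pi$ denotes the law given those variables. In the graphon model, $P_{ij}(x)=f(\xi_i,\xi_j)$ for every $x$, and we recover the usual target. A model with triadic closure is
$$\pi(x)\propto\exp\Big\{\sum_{i<j}x_{ij}\,\mathrm{logit}f(\xi_i,\xi_j)+\frac{\kappa}{n}\sum_{i<j<k}x_{ij}x_{jk}x_{ik}\Big\}.\tag{1}$$

The candidates are arbitrary maps $g_1,\dots,g_M:\{0,1\}^{\mathcal E}\to[0,1]^{\mathcal E}$. They may be different methods, or one method with different tuning parameters. Any random seeds are fixed in advance. The loss of candidate $m$ on input $x$ is
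$$\ell_m(x)=\|g_m(x)-P(x)\|^2 .$$
We use the candidates only by evaluating them.

## 3 Methodology

### 3.1 Iterative Host Comparison

A match between two candidates maintains two copies of the network. Each candidate is the host of one copy and the guest of the other. We write $\bar h$ for the rival of $h$. Both copies are redrawn in the same random order and with the same uniform variables. Algorithm 1 gives the details.

---

**Algorithm 1** Match between candidates $j$ and $l$

**Input:** network $A$; budget $s$; candidates with $D=\|g_j(A)-g_l(A)\|\ge\sqrt{40s}$.

**Output:** the loser of the match.

1. Let $u=(g_j(A)-g_l(A))/D$ and $X^j_0=X^l_0=A$.
2. Independently of $A$, draw a uniform ordering $e_1,\dots,e_N$ of $\mathcal E$ and independent $U_1,\dots,U_N\sim\mathrm{Uniform}(0,1)$.
3. **for** $k=0,1,2,\dots$ **do**
4. &emsp;If $k\ge1$, then for $h\in\{j,l\}$ obtain $X_k^h$ from $X^h_{k-1}$ by setting entry $e_k$ to $\mathbb I\{U_k\le g_h(X^h_{k-1})_{e_k}\}$.
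5. &emsp;For $h\in\{j,l\}$, compute the accumulated disagreement and the guest's score,
$$V_k^h=\frac1N\sum_{i=0}^k\|g_j(X_i^h)-g_l(X_i^h)\|^2,\qquad L_k^h=\sum_{i=1}^k\big(A_{e_i}-g_{\bar h}(X_i^h)_{e_i}\big)^2 .$$
6. &emsp;If $|\langle u,g_m(X_k^h)-g_m(A)\rangle|>D/4$ for some $m,h\in\{j,l\}$, **return** such an $m$.
7. &emsp;If $V_k^h\ge s$ for some $h$, take such an $h$. **Return** $\bar h$ if $L_k^h-L_k^{\bar h}\ge s/16$, and **return** $h$ otherwise.
8. **end for**

---

As long as step 6 has not ended the match, the two candidates differ by at least $D/2$ in direction $u$. Hence $V_k^h\ge(k+1)D^2/(4N)$, and the match ends at a time
$$\tau\le K:=\lfloor 4sN/D^2\rfloor\le N/10.\tag{2}$$

### 3.2 Away Scores versus Home Scores

An accurate host nearly runs the Gibbs sampler of $\pi$. In reversed time, each overwritten entry is then a fresh observation, so the guest receives an honest score.

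An inaccurate host can bias its own copy. However, if its guest is accurate, the budget $s$ limits the likelihood ratio between that copy and the Gibbs sampler. A guest that fails very rarely under $\pi$ therefore stays accurate. Thus both away scores can be trusted whenever either candidate is accurate. The home score of an inaccurate candidate has no such protection, and we do not use it.

Dependence adds a difficulty, because redrawing pairs changes the target. The match redraws a fraction of the pairs of order at most $s/D^2$. This can move the target by about $\alpha s\sqrt N/D^2$ in direction $u$, which is small relative to $D$ when $D^3\gg\alpha s\sqrt N$. Under the same condition, the shared uniform variables keep the two copies close enough for their scores to be comparable. This is the source of the exponent $2/3$.

### 3.3 Selection among Many Estimators

---

**Algorithm 2** Selection by iterative host comparison

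**Input:** network $A$; candidates $g_1,\dots,g_M$; level $\delta\in(0,1)$.

**Output:** an index $\widehat m$.

1. Let $t=\log(12MN/\delta)$ and $s=512t$.
2. Run Algorithm 1 for each pair of candidates with $D_{jl}=\|g_j(A)-g_l(A)\|\ge\sqrt{40s}$.
3. Let $\rho_m=\max\{D_{jm}:m\text{ lost to }j\}$, with $\max\emptyset=0$.
4. **return** a minimizer $\widehat m$ of $\rho_m$.

---

The final estimate is $g_{\widehat m}(A)$, one of the original fits. The method makes $O(M^2n^2)$ evaluations of the candidates.

## 4 Theoretical Properties

Our upper bounds use the following assumptions. The proofs of the theorems are in the appendix.

**Assumption 1** *There is $a\in(0,1/2]$ such that $a\le P_e(x)\le1-a$ for all $e$ and $x$.*

**Assumption 2** *Let $c_{ee'}$ be the largest change in $P_e(x)$ caused by flipping $x_{e'}$, over all $x$. Every row sum and every column sum of the matrix $(c_{ee'})$ is at most $\alpha$.*

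Qin et al. (2021) impose a bound like Assumption 1 in their Theorem 2. It cannot simply be dropped. The estimator $g_1(A)=A$ is exact for a deterministic network, and $g_2\equiv1/2$ is exact for independent fair edges. A uniformly chosen deterministic network cannot be distinguished from the second model.

Assumption 2 only defines a parameter, since it always holds with $\alpha=N$. We do not require Dobrushin's condition $\alpha<1$. Independent edges have $\alpha=0$. Model (1) satisfies Assumption 2 with $\alpha=|\kappa|/2$. For any fixed $\kappa$, it satisfies Assumption 1 if $f$ is bounded away from 0 and 1.

**Theorem 1** *There is a constant $C$, depending only on $a$, with the following property. Let Assumptions 1 and 2 hold, let $M\ge2$, and put $t=\log(12MN/\delta)$. Suppose that $\pi(\ell_m(A)>r)\le e^{-Ct}$ for some $m$ and some $r\ge0$. Then, with probability at least $1-\delta$, the output of Algorithm 2 satisfies*
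$$\frac{\ell_{\widehat m}(A)}N\le C\Big\{\frac rN+\frac tN+\Big(\frac{\alpha t}N\Big)^{2/3}\Big\}.$$

The algorithm does not use $a$, $\alpha$ or $r$, and nothing is assumed about the other $M-1$ candidates. One may take $r$ to be the smallest $(1-e^{-Ct})$-quantile of the candidates' losses. By Markov's inequality, this is at most $e^C\min_m(\mathbb E\,\ell_m(A)^t)^{1/t}$.

The next theorem gives a matching lower bound. It holds even when the candidates are completely known and one of them has no error.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $M\ge2$, $\alpha\ge0$ and $0<\delta\le1/8$, and suppose that $z=\log(M/\delta)\le N/16$. There are laws $\pi_1,\dots,\pi_M$ satisfying Assumptions 1 and 2 with $a=1/4$, and candidates $g_1,\dots,g_M$ such that $g_m$ has zero loss under $\pi_m$. For every estimator $\widehat P$, there is an $m$ such that, with probability at least $\delta$ under $\pi_m$,*
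$$\frac{\|\widehat P-P(A)\|^2}N\ge c\min\Big\{1,\ \frac zN+\Big(\frac{\alpha z}N\Big)^{2/3}\Big\}.$$

For $\delta=1/n$, both $t$ and $z$ are of order $\log(Mn)$. Theorems 1 and 2 then determine the optimal remainder up to a constant factor, for fixed $a\le1/4$ and every $\alpha$. In particular, for polynomially many candidates, the remainder can tend to zero at this confidence level if and only if $\alpha=o(n^2/\log n)$.

We next ask whether hosts are needed. Call a method *non-adaptive with $Q$ queries* if it has the following form. It chooses $Q$ inputs as functions of $A$ and a random seed, receives the values of all candidates at those inputs, and returns any estimate. It has no other access to the candidates. The inputs may include $A$ itself, real matrices, and matrices with missing entries.

This class contains edge cross-validation with a fixed matrix completion step and a final refit. It also contains leave-one-out validation, data fission, and comparison by link prediction on masked networks.

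**Theorem 3** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $z\ge\log(200Q)$. For every non-adaptive method with $Q$ queries, there are a model with independent edges and $P\in[1/4,3/4]^{\mathcal E}$, and two candidates, such that:*

*(i) one candidate returns $P$ exactly with probability at least $1-e^{-z}$;*

*(ii) with probability at least $1/3$, the method's estimate satisfies $\|\widehat P-P\|^2/N\ge c\,n^{-1}z^{-3/2}$.*

Take $Q$ polynomial in $n$ and $z$ a large multiple of $\log n$. The non-adaptive method then has error of order at least $n^{-1}(\log n)^{-3/2}$. On the same instance, Algorithm 2 with $\delta=1/n$ has error $O(n^{-2}\log n)$.

Qin et al. (2021) close by proposing that the neighborhood size should vary across vertices. Theorem 1 gives one way to make such a choice, by taking each row from the candidate selected for that row.

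**Corollary 1** *Let Assumptions 1 and 2 hold conditionally on any latent variables, with fixed $a$ and $\alpha$. For each vertex $i$, run Algorithm 2 at level $\delta/(2n)$ on the $n-1$ pairs containing $i$, keeping all other entries fixed. Thus $t=\log(24Mn(n-1)/\delta)$. Suppose that, for each $i$, some candidate has total squared error at most $r_i$ on row $i$, except with probability $e^{-(C+1)t}$. Then, with probability at least $1-\delta$, every selected row $i$ has mean squared error at most*
$$C\Big\{\frac{r_i+t}{n-1}+\Big(\frac{\alpha t}{n-1}\Big)^{2/3}\Big\}.$$

To see this, condition on the latent variables and on the entries outside row $i$. Both assumptions are preserved. By Markov's inequality, the conditional failure probability of the accurate candidate exceeds $e^{-Ct}$ with probability at most $e^{-t}\le\delta/(2n)$. Theorem 1 and a union bound over $i$ give the claim.

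## 5 Conclusions

We have determined the cost of choosing among arbitrary estimators from one network with dependent edges. The result holds for conditional probabilities bounded away from 0 and 1, relative to a high-probability error bound and up to constant factors. The optimal remainder is attained by letting each estimator host its rival and comparing only the away scores.

The constants in our proof are very large, and we have not studied the method numerically. We do not treat probabilities that tend to zero, or a benchmark given by the expected loss. The models in Theorem 2 use interactions of high order, so a smaller remainder may be possible within a special family such as (1).

## References

Yannick Baraud, Christophe Giraud, and Sylvie Huet. Estimator selection in the Gaussian setting. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 50(3), 2014.

Pierre C. Bellec. Optimal bounds for aggregation of affine estimators. *The Annals of Statistics*, 46(1), 2018.

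Pierre C. Bellec and Cun-Hui Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *The Annals of Statistics*, 49(4), 2021.

Julian Besag. Statistical analysis of non-lattice data. *The Statistician*, 24(3), 1975.

Julian Besag and Peter Clifford. Generalized Monte Carlo significance tests. *Biometrika*, 76(4), 1989.

Lucien Birgé. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42(3), 2006.

Sourav Chatterjee. Estimation in spin glasses: A first step. *The Annals of Statistics*, 35(5), 2007.

Sourav Chatterjee. Matrix estimation by universal singular value thresholding. *The Annals of Statistics*, 43(1), 2015.

Kehui Chen and Jing Lei. Network cross-validation for determining the number of communities in network data. *Journal of the American Statistical Association*, 113(521), 2018.

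Yuval Dagan, Constantinos Daskalakis, Nishanth Dikkala, and Anthimos Vardis Kandiros. Learning Ising models from one or multiple samples. In *ACM Symposium on Theory of Computing*, 2021.

Chao Gao, Yu Lu, and Harrison H. Zhou. Rate-optimal graphon estimation. *The Annals of Statistics*, 43(6), 2015.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

M. Ehsan Karim. A plasmode benchmark can refute but cannot certify: Projection and regularity in causal-inference simulation. arXiv:2609.26186, 2026.

Gilbert Leung and Andrew R. Barron. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 52(8), 2006.

Tianxi Li and Can M. Le. Network estimation by mixing: Adaptivity and more. arXiv:2106.02803, 2021.

Tianxi Li, Elizaveta Levina, and Ji Zhu. Network cross-validation by edge sampling. *Biometrika*, 107(2), 2020.

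Terry J. Lyons and Weian Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

Ryan Moulton and Yunjiang Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. In *IEEE International Conference on Data Mining*, 2018.

Yichen Qin, Linhan Yu, and Yang Li. Iterative connecting probability estimation for networks. In *Advances in Neural Information Processing Systems*, 2021.

Alexandre B. Tsybakov. Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 2003.

Zhijing Wang and Junhui Wang. Fission cross-validation for binary networks. arXiv:2612.01092, 2026.

Yuan Zhang, Elizaveta Levina, and Ji Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 104(4), 2017.

## Appendix A. Proof of Theorem 1

Put $K_0=\lfloor N/10\rfloor$, $\beta=3/a$ and $\lambda=256\beta$. Recall that $s=512t$ and $t\ge1$. For the analysis, both copies in a match are redrawn for $K_0$ steps, whether or not the match is played or has ended.

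### A.1 Three lemmas

**Lemma 1** *Each of the following inequalities holds with probability at least $1-e^{-t}$.*

*(i) Let $S$ be a uniform subset of fixed size of a finite set, containing each element with probability at most $q$. For fixed weights $\omega_e\in[0,1]$, we have $\sum_{e\in S}\omega_e\le2q\sum_e\omega_e+t$.*

*(ii) For adapted variables $\eta_i\in[0,1]$ and fixed $k$, we have $\sum_{i\le k}\eta_i\le2\sum_{i\le k}\mathbb E[\eta_i\mid\mathcal F_{i-1}]+t$.*

*Proof.* Use $e^x\le1+2x$ on $[0,1]$ to bound the exponential moment, and apply Markov's inequality. For (i), the exponential moment of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). ∎

Define a *reference run* as follows. Draw $X_0=A\sim\pi$ and an independent uniform ordering. At step $i$, replace entry $e_i$ by a Bernoulli variable with mean $P_{e_i}(X_{i-1})$. Write $\mathbb E_0$ for its expectation.

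For a candidate $g$ and any run, define the error vector and the excess score by
$$\Delta_i=g(X_i)-P(X_i),\qquad Z_k=\sum_{i=1}^k\Big\{\big(A_{e_i}-g(X_i)_{e_i}\big)^2-\big(A_{e_i}-P_{e_i}(X_i)\big)^2\Big\}.$$

**Lemma 2** *Fix $k\le K_0$ and put $R_i=\mathcal E\setminus\{e_{i+1},\dots,e_k\}$. In the reference run, $X_k\sim\pi$, and both of the following variables have expectation at most one:*
$$\Phi_k^-=\exp\Big(-Z_k+\frac1{3N}\sum_{i=1}^k\sum_{e\in R_i}\Delta_{i,e}^2\Big),\qquad \Phi_k^+=\exp\Big(\lambda Z_k-\frac{6e^\lambda}N\sum_{i=1}^k\|\Delta_i\|^2\Big).$$

*Proof.* The kernel $\Gamma_e$ that resamples entry $e$ satisfies $\pi(x)\Gamma_e(x,x')=\pi(x')\Gamma_e(x',x)$. Therefore
$$\pi(x_0)\prod_{i=1}^k\Gamma_{e_i}(x_{i-1},x_i)=\pi(x_k)\prod_{i=1}^k\Gamma_{e_i}(x_i,x_{i-1}).$$
So the run can be generated backwards from $X_k\sim\pi$. Given $X_i,\dots,X_k$ and $e_{i+1},\dots,e_k$, the pair $e_i$ is uniform on $R_i$. Given $e_i$ as well, its entry in $X_{i-1}$ is Bernoulli with mean $P_{e_i}(X_i)$. This entry equals $A_{e_i}$, because no pair is visited twice.

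Let $y\sim\mathrm{Bernoulli}(p)$, let $p+d\in[0,1]$, and put
$$\zeta=(y-p-d)^2-(y-p)^2=d^2-2d(y-p).$$
Hoeffding's lemma gives $\mathbb Ee^{-\zeta}\le e^{-d^2/2}\le1-d^2/3$. Also $\zeta\le1$ and $|\zeta|\le2|d|$, so
$$\mathbb Ee^{\lambda\zeta}\le1+\lambda\mathbb E\zeta+e^\lambda\mathbb E\zeta^2\le1+5e^\lambda d^2 .$$
Average these bounds over $e_i\in R_i$, using $0.9N\le|R_i|\le N$. The $i$-th factor of each of $\Phi_k^-$ and $\Phi_k^+$ then has conditional expectation at most one in reversed time. ∎

The next lemma transfers bounds from the reference run to a hosted run. Put
$$W_k^h=\frac1N\sum_{i=0}^{k-1}\ell_h(X_i^h).$$

**Lemma 3** *Fix $k\le K_0$. Let $\Phi\ge0$ be a function of $(e_1,\dots,e_k,X_0,\dots,X_k)$ with $\mathbb E_0\Phi\le1$. In the run hosted by $h$, with probability at least $1-2e^{-t}$,*
$$\log\Phi\le2t+\beta W_k^h .$$

*Proof.* Let $\Lambda$ be the likelihood ratio of the first $k$ hosted steps to the first $k$ reference steps. It is a product of $k$ ratios of Bernoulli probabilities. Suppose that a step uses mean $q$ in place of $p$. In the hosted run, its ratio has conditional expectation
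$$1+\frac{(q-p)^2}{p(1-p)}\le1+\frac{2(q-p)^2}a.$$
The next pair is uniform on at least $0.9N$ unvisited pairs. Hence, given the past, the $i$-th ratio has expectation at most $\exp\{\beta\ell_h(X_{i-1}^h)/N\}$.

It follows that $\mathbb E[\Lambda e^{-\beta W_k^h}]\le1$ in the hosted run. We also have $\mathbb E[\Phi/\Lambda]\le\mathbb E_0\Phi\le1$. Apply Markov's inequality to both variables. ∎

### A.2 An accurate candidate wins against a distant rival

**Proposition 1** *There is $C_0\ge40$, depending only on $a$, with the following property. Put $\rho^2=C_0\{r+s+(\alpha s)^{2/3}N^{1/3}\}$. Suppose that candidate $*$ satisfies $\pi(\ell_*(A)>r)\le e^{-4\beta s}$. For any rival $l$, the probability that $D=\|g_*(A)-g_l(A)\|\ge\rho$ and $*$ loses to $l$ is at most $12Ne^{-t}$.*

*Proof.* When $D\ge\rho$, put
$$T=\frac{4s}{D^2},\qquad\theta=\frac{T\alpha\sqrt N}D .$$
By (2), $\tau\le K\le TN$. Moreover $Tr\le4s/C_0$ and $\theta\le4C_0^{-3/2}$. We choose $C_0$ so large that
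$$\beta Tr\le t,\qquad6e^\lambda Tr\le\beta s,\qquad2\sqrt r\le D/8,\qquad\theta\le10^{-5}.\tag{3}$$
Since $D\le\sqrt N$, we also have $T\alpha\le\theta$ and $\alpha t/D\le\theta D$.

**Step 1: the events used.** We require (a), (b) and (c) for every $0\le k\le K_0$, and we require (d).

(a) The conclusion of Lemma 3 holds in four cases:

- for $\Phi=e^{4\beta s}\,\mathbb I\{\ell_*(X_k)>r\}$, in each of the two runs;
- for $\Phi_k^-$ with $g=g_l$, in the run hosted by $*$;
- for $\Phi_k^+$ with $g=g_*$, in the run hosted by $l$.

Each of these variables has reference expectation at most one, by Lemma 2.

(b) From now on write $\Delta_k=g_l(X_k^*)-P(X_k^*)$. We require
$$\sum_{k<i\le K_0}\Delta_{k,e_i}^2\le\|\Delta_k\|^2/5+t.$$
This is Lemma 1(i), conditionally on the first $k$ steps, with $q=1/10$.

(c) Let $H_k$ be the number of entries in which $X_k^*$ and $X_k^l$ differ. Let
$$G_k=\sum_{i=1}^k|P_{e_i}(X_{i-1}^*)-P_{e_i}(X_{i-1}^l)|.$$
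We require
$$H_k\le t+\frac3N\sum_{i<k}\|g_*(X_i^*)-g_l(X_i^l)\|_1,\qquad G_k\le t+\frac3N\sum_{i<k}\|P(X_i^*)-P(X_i^l)\|_1 .$$
Both bounds follow from Lemma 1(ii). The next pair is uniform on at least $0.9N$ pairs. Because the uniform variable is shared, the runs write different values with probability equal to the absolute difference of the two hosts' means.

(d) Put $v_{e'}=\sum_e|u_e|c_{ee'}$. When $D\ge\rho$, we require
$$\sum_{i\le K}v_{e_i}\le2T\alpha\sqrt N+\alpha t/D .$$
This is trivial if $\alpha=0$. Otherwise, $\|u\|_\infty\le1/D$ and Assumption 2 give $v_{e'}\le\alpha/D$ and $\sum_{e'}v_{e'}\le\alpha\sqrt N$. Both $u$ and $K$ are determined by $A$. So Lemma 1(i) applies, conditionally on $A$, to the weights $Dv_{e'}/\alpha$.

The probability that any requirement fails is at most $\{11(K_0+1)+1\}e^{-t}\le12Ne^{-t}$. For the rest of the proof, assume that they all hold and that $D\ge\rho$. We show that $*$ wins.

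**Step 2: candidate $*$ stays accurate.** We claim that
$$\ell_*(X_k^h)\le r\quad\text{for all }k\le\tau\text{ and }h\in\{*,l\}.\tag{4}$$
Let $k\le\tau$ and suppose that the claim holds at all earlier times. The match has not ended before $k$, so $V_{k-1}^l<s$, where $V_{-1}^l=0$. Consequently
$$W_k^*\le Tr,\qquad W_k^l\le2V_{k-1}^l+2Tr\le2s+2Tr.\tag{5}$$
By (3),
$$2t+\beta W_k^*\le3t,\qquad2t+\beta W_k^l\le3\beta s.\tag{6}$$
Both bounds are less than $4\beta s$. The first part of (a) therefore rules out $\ell_*(X_k^h)>r$. Induction proves (4), and (5) and (6) hold at $k=\tau$.

**Step 3: candidate $*$ does not lose in step 6 of Algorithm 1.** For $k\le\tau$, the network $X_k^h$ differs from $A$ only within $\{e_1,\dots,e_K\}$. Flip these entries one at a time and use (d). This gives
$$|\langle u,P(X_k^h)-P(A)\rangle|\le\sum_{i\le K}v_{e_i}\le3\theta D .$$
By (3) and (4),
$$|\langle u,g_*(X_k^h)-g_*(A)\rangle|\le2\sqrt r+3\theta D<D/4 .$$
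Thus $*$ wins if the match ends in step 6. It remains to treat step 7.

**Step 4: the excess scores.** Write $L_\tau^h=Z^h+B^h$. Here $Z^h$ is the excess score of the guest in run $h$, and
$$B^h=\sum_{i=1}^\tau\big(A_{e_i}-P_{e_i}(X_i^h)\big)^2 .$$
By (b), $\sum_{e\in R_i}\Delta_{i,e}^2\ge\frac45\|\Delta_i\|^2-t$. The bound $\log\Phi_\tau^-\le3t$ from (a) and (6) therefore gives
$$Z^*\ge\frac1{4N}\sum_{i=1}^\tau\|\Delta_i\|^2-4t\ge-4t.\tag{7}$$
By (4), $\|\Delta_i\|^2\ge\frac12\|g_l(X_i^*)-g_*(X_i^*)\|^2-r$. The term $i=0$ contributes at most 1 to $V_\tau^*$. Hence
$$V_\tau^*\ge s\quad\Longrightarrow\quad Z^*\ge\frac{s-1}8-\frac{Tr}4-4t\ge\frac s8-5t.\tag{8}$$
In the other run, (a) and (6) give $\log\Phi_\tau^+\le3\beta s$. Using (3) and (4), we obtain
$$Z^l\le\frac{3\beta s+6e^\lambda Tr}\lambda\le\frac s{64}.\tag{9}$$

**Step 5: comparison of $B^*$ and $B^l$.** Put $H=H_\tau$. The sequence $H_i$ is nondecreasing, so Assumption 2 gives
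$$\|P(X_i^*)-P(X_i^l)\|_1\le\alpha H\quad\text{for }i\le\tau.$$
It follows that
$$\|g_*(X_i^*)-g_l(X_i^l)\|_1\le\alpha H+\sqrt{N\ell_*(X_i^*)}+\sqrt{N\ell_l(X_i^l)} .$$
By (3) and (5), $W_\tau^*\le s$ and $W_\tau^l\le4s$. Thus (c) and the Cauchy–Schwarz inequality yield
$$H\le t+3T\alpha H+3\sqrt{NT}\Big(\sqrt{W_\tau^*}+\sqrt{W_\tau^l}\Big)\le t+3\theta H+\frac{18s\sqrt N}D .$$
Hence $H\le2t+36s\sqrt N/D$. The second bound in (c) now gives
$$G_\tau\le t+3T\alpha H\le2t+108\theta s .$$
Since $P_e$ does not depend on entry $e$, we have $P_{e_i}(X_i^h)=P_{e_i}(X_{i-1}^h)$. Therefore
$$|B^*-B^l|\le2G_\tau\le4t+216\theta s\le\frac s{64}.\tag{10}$$

**Step 6: the decision.** By (9) and (10), $L_\tau^*-L_\tau^l\ge Z^*-s/32$. If step 7 of Algorithm 1 takes $h=*$, then (8) gives
$$L_\tau^*-L_\tau^l\ge\frac s8-5t-\frac s{32}>\frac s{16}.$$
If it takes $h=l$, then (7) gives
$$L_\tau^l-L_\tau^*\le4t+\frac s{32}<\frac s{16}.$$
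In both cases $l$ loses. ∎

### A.3 Completion of the proof

Take $C\ge2048\beta$, so that $e^{-Ct}\le e^{-4\beta s}$. Let $*$ be the candidate in the hypothesis of Theorem 1. We have $12Ne^{-t}=\delta/M$ and $e^{-Ct}\le\delta/M$. So, with probability at least $1-\delta$, we have $\ell_*(A)\le r$ and $*$ beats every rival at distance at least $\rho$.

On this event, $\rho_{\widehat m}\le\rho_*<\rho$. If $\|g_{\widehat m}(A)-g_*(A)\|\ge\rho$, then $\widehat m$ lost to $*$, so $\rho_{\widehat m}\ge\rho$. This is a contradiction. Hence $\ell_{\widehat m}(A)\le2\rho^2+2r$. Enlarging $C$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

Put
$$d=\max\Big\{1,\Big\lfloor\min\Big\{\Big(\frac{\alpha^2N}z\Big)^{1/3},\frac N{16z}\Big\}\Big\rfloor\Big\},\qquad B=\Big\lfloor\frac Nd\Big\rfloor,\qquad\epsilon^2=\frac z{10B}.$$
Then $B\ge N/(2d)\ge8z$, so $\epsilon<1/2$. Choose $B$ disjoint blocks of $d$ pairs each. For a block $b$, let $\chi_b(x)=\prod_{e\in b}(2x_e-1)$.

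By the Gilbert–Varshamov bound, there are at least $e^{B/8}\ge M$ vectors in $\{\pm1\}^B$ at pairwise Hamming distance at least $B/4$. Choose $\sigma^1,\dots,\sigma^M$ among them, and define
$$\pi_m(x)=2^{-N}\prod_b\big(1+\epsilon\sigma_b^m\chi_b(x)\big).$$
Let $g_m(x)$ be the vector of connecting probabilities of $\pi_m$, so that $g_m$ has zero loss under $\pi_m$. Its entries equal $1/2$ outside the blocks. For $e\in b$,
$$g_m(x)_e=\frac12+\frac{\epsilon\sigma_b^m}2\prod_{e'\in b\setminus\{e\}}(2x_{e'}-1).$$

Assumption 1 holds with $a=1/4$. Each row and column of the influence matrix has sum at most $(d-1)\epsilon$. This is zero if $d=1$. If $d\ge2$, then $d^2\epsilon^2\le d^3z/(5N)\le\alpha^2$. So Assumption 2 holds.

For $m\ne m'$ and every $x$,
$$\|g_m(x)-g_{m'}(x)\|^2\ge\frac{\epsilon^2dB}4=\frac{zd}{40},\qquad\mathrm{KL}(\pi_m\|\pi_{m'})\le B\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3B\epsilon^2=0.3z .$$
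Hence the events $\Omega_m=\{\|\widehat P-g_m(A)\|^2<zd/160\}$ are disjoint.

Suppose that $\pi_m(\Omega_m)>1-\delta$ for every $m$, where the probabilities include any independent randomization. Then some $m\ne1$ has $\pi_1(\Omega_m)\le\delta/(M-1)\le2e^{-z}$. Since $z\ge\log16$, the data processing inequality gives
$$\mathrm{KL}(\pi_m\|\pi_1)\ge\tfrac78(z-\log2)-\log2>0.3z,$$
a contradiction. Thus, for some $m$, the squared error is at least $zd/160$ with probability at least $\delta$. Finally,
$$\frac{zd}N\ge\frac12\max\Big\{\frac zN,\ \min\Big\{\Big(\frac{\alpha z}N\Big)^{2/3},\frac1{16}\Big\}\Big\},$$
which gives the stated bound. ∎

## Appendix C. Proof of Theorem 3

We code networks as vectors in $\{\pm1\}^N$ and describe models and outputs by their means $\mu=2P-1$. Let $y$ be the observed network. We construct a random instance and then fix it. Put
$$w=2\sqrt{Nz},\qquad\gamma^2=\frac{10^{-7}}{zw}.$$

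**The instance.** Draw independent uniform $\phi,\psi\in\{\pm1\}^N$, and let $\mu=\phi/4+\gamma\psi$. Define
$$\mathcal T=\{x\in\{\pm1\}^N:\langle x,\phi\rangle\ge N/4-w\}.$$
Let $\nu_x$ be the conditional law of $\psi$ given $\phi$ and $y=x$. It is a product law,
$$\nu_x(\zeta)\propto\exp\Big(\sum_eb_e(x_e)\zeta_e\Big),\qquad b_e(x_e)=\frac12\log\frac{1+x_e(\phi_e/4+\gamma)}{1+x_e(\phi_e/4-\gamma)},$$
and $|b_e|\le2\gamma$. Draw independent standard exponential variables $Y_\zeta$ for $\zeta\in\{\pm1\}^N$. Let $\psi'(x)$ minimize $Y_\zeta/\nu_x(\zeta)$ over $\zeta$. Then $\psi'(x)$ has law $\nu_x$.

On an input $x\in\mathcal T$, one candidate returns $\mu$ and the other returns $\phi/4+\gamma\psi'(x)$. On every other input, including non-binary ones, both return $0$. The two labels are assigned by a fair coin.

With probability at least $0.99$, we have $|\langle\phi,\psi\rangle|\le10\sqrt N$. For each such $(\phi,\psi)$, the mean of $\langle y,\phi\rangle$ is at least $N/4-0.05w$. Hoeffding's inequality then shows that $y\notin\mathcal T$ with probability at most $e^{-z}$. This gives (i).

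**Far queries.** Call a binary query *near* if it differs from $y$ in at most $4w$ entries, and *far* otherwise. Given $y$ and the method's seed, the queries are fixed and the signs $y_e\phi_e$ are independent with mean $1/4$. For a far query $x$, the mean of $\langle x,\phi\rangle$ is therefore at most $N/4-2w$. By Hoeffding's inequality, some far query lies in $\mathcal T$ with probability at most $Qe^{-2z}\le0.01$.

**Near queries.** Condition also on $\phi$. Let $x$ range over $y$ and the near queries. We use the collision calculation for exponential races; compare Moulton and Jiang (2018). A vector $\zeta$ equals $\psi'(x)$ for all these $x$ exactly when
$$Y_{\zeta'}>Y_\zeta\max_x\frac{\nu_x(\zeta')}{\nu_x(\zeta)}\quad\text{for all }\zeta'\ne\zeta .$$
This event has probability $\{\sum_{\zeta'}\max_x\nu_x(\zeta')/\nu_x(\zeta)\}^{-1}$.

Now let $\zeta,\zeta'$ be independent with law $\nu_y$, and put
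$$S_x=\sum_e\{b_e(x_e)-b_e(y_e)\}(\zeta'_e-\zeta_e).$$
Then $\nu_x(\zeta')/\nu_x(\zeta)=e^{S_x}\nu_y(\zeta')/\nu_y(\zeta)$. Summing over $\zeta$ and using Jensen's inequality, we obtain
$$\Pr\{\psi'(x)=\psi'(y)\text{ for all near }x\}=\mathbb E_\zeta\frac1{\mathbb E_{\zeta'}e^{\max_xS_x}}\ge\frac1{\mathbb Ee^{\max_xS_x}}.$$
Each $S_x$ is a sum of at most $4w$ independent symmetric terms bounded by $8\gamma$. With $q=200z$, it follows that
$$\mathbb Ee^{\max_xS_x}\le\Big(\sum_x\mathbb Ee^{qS_x}\Big)^{1/q}\le(Q+1)^{1/q}e^{128qw\gamma^2}\le e^{0.01}.$$
So $\psi'(x)=\psi'(y)$ for all near queries with probability at least $0.99$.

**Indistinguishability.** Consider an idealized experiment. Near queries in $\mathcal T$ receive the answers $\phi/4+\gamma\psi$ and $\phi/4+\gamma\psi'(y)$, in the random label order. All other queries receive $0$ from both candidates. By the two preceding paragraphs, this agrees with the real experiment with probability at least $0.98$.

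Given $y$, $\phi$ and the seed, the vectors $\psi$ and $\psi'(y)$ are independent with the same law $\nu_y$. Hence, given also the ordered pair of answers, each answer is the true mean with probability $1/2$. The idealized estimate is determined by the variables on which we have conditioned.

The two sign vectors differ in each coordinate independently with probability at least $0.49$. For $n\ge n_0$, they therefore differ in at least $N/4$ coordinates with probability at least $0.99$. In that case the two probability vectors are at squared distance at least $\gamma^2N/4$. So the idealized estimate has squared error at least $\gamma^2N/16$ with probability at least $0.495$.

In the real experiment, this error bound and the condition $|\langle\phi,\psi\rangle|\le10\sqrt N$ hold together with probability at least $0.46$. We can therefore fix $\phi$, $\psi$, the variables $Y_\zeta$ and the labels so that (i) holds and the error bound has probability at least $1/3$. Since $\gamma^2/16\ge c\,n^{-1}z^{-3/2}$, this proves (ii). ∎
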